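\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbf{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Id}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
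\newcommand{\proj}[1]{| #1 \rangle\!\langle #1 |}

\begin{document}

\title{Compressing quantum channels by repeatedly\\ halving their Kraus rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lancien and Winter proved that the outputs of a quantum channel between systems of dimension at most $d$ can be reproduced, up to an error $\varepsilon$ in operator ordering, by a completely positive map with order $d\log(d/\varepsilon)/\varepsilon^2$ Kraus operators. We give a short proof of this theorem that uses no concentration inequality and no net. One half of the Kraus operators is rotated by a unitary and added to the other half, and this step is repeated. The error is controlled by Schur's lemma and a count of monomials. The proof also gives more: order $d/\varepsilon^2$ Kraus operators suffice, which answers a question of Lancien and Winter, and the error is purely multiplicative. As in their theorem, the approximating map need not preserve the trace exactly. It can be made to do so if their additive error term is allowed.
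\end{abstract}

\section{Introduction}

The evolution of an open quantum system is modelled by a quantum channel, that is, by a completely positive (CP) and trace preserving (TP) map. All Hilbert spaces in this paper are complex and finite dimensional. For such a space $\mathrm{H}$, we write $|\mathrm{H}|$ for its dimension, $\cL(\mathrm{H})$ for its linear operators and $\cD(\mathrm{H})$ for its states. The Euclidean norm of a vector is $\|\cdot\|$, and the Schatten $p$-norm of an operator is $\|\cdot\|_p$.

A linear map $\cN:\cL(\A)\to\cL(\B)$ is CP exactly when it has the form
\begin{equation} \label{eq:Kraus}
\cN(X)=\sum_{i=1}^s K_iXK_i^\dagger
\end{equation}
for some operators $K_i:\A\to\B$, called Kraus operators \cite{Choi}. Its dual is then $\cN^*(Y)=\sum_i K_i^\dagger YK_i$, and $\cN$ is TP when $\cN^*(\Id)=\Id$. The least possible $s$ in Equation \eqref{eq:Kraus} is the Kraus rank $r_K(\cN)$. For a channel, it is the dimension of the smallest environment with which the channel can be realized as an isometry, and it may be as large as $|\A||\B|$.

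Lancien and Winter \cite{LW} discovered that a Kraus rank of order $\max(|\A|,|\B|)$, up to a logarithmic factor, is enough to reproduce every output to a fixed accuracy. Our purpose is to give a simpler proof of their theorem. The new proof also removes the logarithmic factor.

Section \ref{sec:background} recalls their statement and the earlier ideas on which we draw. Our version is stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:consequences} contains complements that are not needed for the proof, and Section \ref{sec:discussion} compares the two approaches.

\section{Channel compression: setting and previously known results}
\label{sec:background}

We compare maps through the operator ordering of their outputs. For CP maps $\cM,\cN:\cL(\A)\to\cL(\B)$, let us write $\cM\preceq\cN$ if $\cM(\varrho)\leq\cN(\varrho)$ for every $\varrho\in\cD(\A)$. No reference system is involved, so $\cN-\cM$ is required to be positive but not completely positive. Since states are mixtures of pure states,
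\begin{equation} \label{eq:order}
\cM\preceq\cN\quad\Longleftrightarrow\quad \forall\ x\in\A,\ y\in\B,\ \ \bra{y}\cM(\proj{x})\ket{y}\leq\bra{y}\cN(\proj{x})\ket{y}.
\end{equation}

The first channel to be compressed in this sense was the fully randomizing one,
\[ \cR:X\in\cL(\A)\mapsto(\tr X)\frac{\Id}{|\B|}\in\cL(\B). \]
When $|\A|=|\B|=d$, its Kraus rank is $d^2$. Hayden, Leung, Shor and Winter \cite{HLSW} approximated it within factors $1\pm\varepsilon$ using order $d\log d/\varepsilon^2$ random unitaries, and Aubrun \cite{Aubrun} lowered this number to order $d/\varepsilon^2$. The result for general channels reads as follows.

\begin{theorem}[\cite{LW}, Theorem 3.1] \label{th:LW}
There is a universal constant $C$ with the following property. For every $0<\varepsilon<1$ and every CPTP map $\cN:\cL(\A)\to\cL(\B)$ of Kraus rank $|\rE|\geq|\A|,|\B|$, some CP map $\widehat{\cN}:\cL(\A)\to\cL(\B)$ satisfies $r_K(\widehat{\cN})\leq C\max(|\A|,|\B|)\log(|\rE|/\varepsilon)/\varepsilon^2$ and%
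\footnote{The statement printed in \cite{LW} has $\cN(\varrho)-\Id/|\B|$ in the leftmost term. This is a misprint: Equation \eqref{eq:LW} is what is proved and used there. The printed version fails for $\cN(X)=(\tr X)\proj{1}$ on $\C^d$ with $d$ large. Indeed, with $P=\Id-\proj{1}$, it forces $P\widehat{\cN}(\varrho)P=\varepsilon P/d$ for all states $\varrho$, hence $r_K(\widehat{\cN})\geq d(d-1)$.}
\begin{equation} \label{eq:LW}
\forall\ \varrho\in\cD(\A),\quad -\varepsilon\left(\cN(\varrho)+\frac{\Id}{|\B|}\right)\leq\widehat{\cN}(\varrho)-\cN(\varrho)\leq\varepsilon\left(\cN(\varrho)+\frac{\Id}{|\B|}\right).
\end{equation}
\end{theorem}

The proof in \cite{LW} projects the environment onto independent random vectors. Moments computed on the symmetric subspace give a sub-exponential bound for each matrix element of the output, and Bernstein's inequality turns this into a deviation estimate. A union bound then covers fine nets in $\A$ and $\B$, and a continuity argument passes from the nets to all vectors. The discretization is responsible for both the logarithm and the term $\Id/|\B|$. With a second net argument, Lancien and Winter remove the logarithm when all outputs are very mixed (\cite{LW}, Theorem 3.3), and they ask whether it can always be removed.

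We know of no other proof of Theorem \ref{th:LW} in the literature, but work on dimension reduction comes close. Zhang and Kileel \cite{ZK}, building on the norming sets of Altschuler and Parrilo \cite{AP}, show that a random map to dimension of order $k\log k/\varepsilon^2$ preserves norms, up to relative error $\varepsilon$, on the image of a quadratic map in $k$ variables. Applied to $(x,y)\mapsto(\bra{y}K_i\ket{x})_i$, this offers another route to a bound with a logarithm. It too uses a tail estimate and a union bound, and it needs in addition bounds on degrees and Hilbert functions of algebraic varieties.

Our argument combines two existing ideas. The first is to control a supremum through the dimension of a space spanned by tensor powers. Barvinok \cite{Barvinok} did this for functions on group orbits. Harrow (\cite{Harrow}, Section 3) used the symmetric subspace in this way to study the entanglement of random subspaces without nets, and his work is the closest to ours in method. The second idea is to sparsify by successive halvings, whose errors form a geometric series, as in Talagrand's embedding theorem \cite{Talagrand}. Random unitary mixing of Kraus operators has also been used by Kotowski and Kotowski \cite{KK}, for the different task of exact simulation with postselection. What we add is a halving step whose error is a single matrix element of a unitary, so that the first idea bounds it from both sides at once.

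\section{Statement of the main result}
\label{sec:results}

\begin{theorem} \label{th:main}
For every $0<\varepsilon<1$ and every CP map $\cN:\cL(\A)\to\cL(\B)$, there is a CP map $\widehat{\cN}:\cL(\A)\to\cL(\B)$ with $r_K(\widehat{\cN})\leq 3200\,(|\A|+|\B|)/\varepsilon^2$ and
\begin{equation} \label{eq:main}
\forall\ \varrho\in\cD(\A),\quad (1-\varepsilon)\cN(\varrho)\leq\widehat{\cN}(\varrho)\leq(1+\varepsilon)\cN(\varrho).
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{th:LW} follows at once. Equation \eqref{eq:main} implies Equation \eqref{eq:LW}, and our rank bound implies the one there whenever $|\rE|/\varepsilon\geq2$. The only other case is $|\A|=|\B|=|\rE|=1$ with $\varepsilon>1/2$, where $\widehat{\cN}=0$ satisfies Equation \eqref{eq:LW}.
\end{remark}

Here is the idea. Split the Kraus operators of $\cN$ into two groups of size $n$. The number $\bra{y}\cN(\proj{x})\ket{y}$ then has the form $\|u\|^2+\|v\|^2$, with $u,v\in\C^n$ depending on $x$ and $y$. Rotating the second group by a unitary $U$ and adding it to the first changes this number to $\|u+Uv\|^2$. So we need one $U$ that makes $u$ and $Uv$ nearly orthogonal for all $x,y$. Now $u$ and $v$ are quadratic in only $k=|\A|+|\B|$ variables, so their $k$-th tensor powers stay in two subspaces of dimension at most $8^k$. These lie in a symmetric subspace of dimension at least $(n/k)^k$. When $n\gg k$, a random rotation makes the two subspaces almost orthogonal.

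\section{Proof of the main result}
\label{sec:proofs}

We use one standard fact. The symmetric subspace $\Sym^k(\C^n)\subset(\C^n)^{\otimes k}$ has dimension
\[ D=\binom{n+k-1}{k}\geq\frac{n^k}{k!}\geq\left(\frac{n}{k}\right)^k, \]
and the representation $U\mapsto U^{\otimes k}$ of the unitary group on it is irreducible (see e.g.~\cite{Harrow}, Theorem 5). By Schur's lemma, if $U$ is a Haar distributed unitary on $\C^n$ and $Q$ is an operator on $\Sym^k(\C^n)$, we therefore have, on that space,
\begin{equation} \label{eq:Schur}
\E\, U^{\otimes k}\,Q\,(U^{\otimes k})^\dagger=\frac{\tr Q}{D}\,\Id.
\end{equation}

Theorem \ref{th:main} will be obtained by iterating the following statement.

\begin{proposition} \label{prop:halving}
Let $n\geq1$ be an integer and let $\cN:\cL(\A)\to\cL(\B)$ be a CP map with $r_K(\cN)\leq2n$. Set $k=|\A|+|\B|$ and $\delta=8\sqrt{k/n}$. Then there is a CP map $\cN'$ with $r_K(\cN')\leq n$ and
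\[ (1-\delta)\cN\preceq\cN'\preceq(1+\delta)\cN. \]
\end{proposition}

The unitary needed to build $\cN'$ is supplied by the next lemma.

\begin{lemma} \label{lemma:rotation}
Let $u,v:\C^k\to\C^n$ be maps whose coordinates are homogeneous quadratic polynomials. Then there is a unitary $U$ on $\C^n$ such that
\[ \forall\ z\in\C^k,\quad |\langle u(z),Uv(z)\rangle|\leq 8\sqrt{\frac{k}{n}}\,\|u(z)\|\,\|v(z)\|. \]
\end{lemma}

\begin{proof}
In $\Sym^k(\C^n)$, let $P$ and $Q$ be the orthogonal projectors onto the spans of $\{u(z)^{\otimes k}:z\in\C^k\}$ and $\{v(z)^{\otimes k}:z\in\C^k\}$, respectively. The map $z\mapsto u(z)^{\otimes k}$ is a vector-valued homogeneous polynomial of degree $2k$ in $k$ variables. Its values lie in the span of its coefficients, and there is one coefficient for each of the $\binom{3k-1}{2k}\leq8^k$ monomials. Hence $\tr P\leq8^k$, and likewise $\tr Q\leq8^k$. By Equation \eqref{eq:Schur},
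\[ \E\big\|PU^{\otimes k}Q\big\|_2^2=\E\tr\left[PU^{\otimes k}Q(U^{\otimes k})^\dagger\right]=\frac{(\tr P)(\tr Q)}{D}\leq\left(\frac{64k}{n}\right)^k. \]
Fix a unitary $U$ for which $\|PU^{\otimes k}Q\|_2^2$ is at most its mean. The operator norm is bounded by the $2$-norm, so for every $z\in\C^k$,
\[ |\langle u(z),Uv(z)\rangle|^k=\left|\big\langle u(z)^{\otimes k},PU^{\otimes k}Q\,v(z)^{\otimes k}\big\rangle\right|\leq\left(\frac{64k}{n}\right)^{k/2}\|u(z)\|^k\,\|v(z)\|^k. \]
It remains to take $k$-th roots.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:halving}]
Let $K_1,\ldots,K_n,L_1,\ldots,L_n$ be Kraus operators for $\cN$, some of which may be zero. For $x\in\A$ and $y\in\B$, set
\[ u=\big(\bra{y}K_i\ket{x}\big)_{i=1}^n\quad\text{and}\quad v=\big(\bra{y}L_i\ket{x}\big)_{i=1}^n. \]
In fixed orthonormal bases of $\A$ and $\B$, these are homogeneous quadratic polynomials in $z=(x,\bar{y})\in\C^k$. Let $U$ be the unitary given by Lemma \ref{lemma:rotation}, and let $\cN'$ be the CP map with Kraus operators
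\[ K_i+\sum_{j=1}^nU_{ij}L_j,\quad 1\leq i\leq n. \]
Then, for all $x$ and $y$,
\[ \bra{y}\cN(\proj{x})\ket{y}=\|u\|^2+\|v\|^2\quad\text{and}\quad\bra{y}\cN'(\proj{x})\ket{y}=\|u+Uv\|^2. \]
These two numbers differ by $2\,\mathrm{Re}\langle u,Uv\rangle$, whose absolute value is at most $2\delta\|u\|\|v\|\leq\delta(\|u\|^2+\|v\|^2)$. By Equation \eqref{eq:order}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Set $k=|\A|+|\B|$ and $n=\lceil56^2k/\varepsilon^2\rceil\leq3200k/\varepsilon^2$. Choose an integer $m\geq0$ with $r_K(\cN)\leq2^mn$. Apply Proposition \ref{prop:halving} for $j=m-1,\ldots,0$ in turn, each time lowering the bound on the Kraus rank from $2^{j+1}n$ to $2^jn$. The error of step $j$ is
\[ \delta_j=8\sqrt{\frac{k}{2^jn}}\leq\frac{\varepsilon}{7}\,2^{-j/2},\quad\text{so that}\quad\sum_j\delta_j\leq\frac{2+\sqrt2}{7}\,\varepsilon\leq\frac{\varepsilon}{2}. \]
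The final map $\widehat{\cN}$ has Kraus rank at most $n$. Since every $\delta_j$ is less than $1$, it satisfies
\[ \prod_j(1-\delta_j)\,\cN\preceq\widehat{\cN}\preceq\prod_j(1+\delta_j)\,\cN. \]
The first product is at least $1-\varepsilon/2$, and the second is at most $e^{\varepsilon/2}\leq1+\varepsilon$.
\end{proof}

\section{Consequences and optimality}
\label{sec:consequences}

\subsection{Approximation in Schatten norms}

\begin{corollary} \label{cor:Schatten}
The maps $\cN$ and $\widehat{\cN}$ of Theorem \ref{th:main} satisfy, for all $1\leq p\leq\infty$,
\[ \forall\ \varrho\in\cD(\A),\quad\big\|\widehat{\cN}(\varrho)-\cN(\varrho)\big\|_p\leq\varepsilon\,\|\cN(\varrho)\|_p. \]
\end{corollary}

\begin{proof}
Let $(e_i)$ be an orthonormal eigenbasis of $\widehat{\cN}(\varrho)-\cN(\varrho)$, with eigenvalues $(\lambda_i)$. Equation \eqref{eq:main} gives $|\lambda_i|\leq\varepsilon\bra{e_i}\cN(\varrho)\ket{e_i}$, and the $\ell_p$-norm of the diagonal of a matrix is at most its Schatten $p$-norm.
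\end{proof}

Taking $p=\infty$ and the supremum over $\varrho$ gives Theorem 3.3 of \cite{LW}, which thus no longer needs a separate argument.

\subsection{Approximation by trace preserving maps}

Remark 3.2 of \cite{LW} notes that the approximating map can be taken TP if one asks only for closeness in trace norm. We can recover this while keeping all of Equation \eqref{eq:LW}.

\begin{corollary} \label{cor:TP}
For every $0<\varepsilon<1$ and every CPTP map $\cN:\cL(\A)\to\cL(\B)$, there is a CPTP map $\widetilde{\cN}$ of Kraus rank at most $C(|\A|+|\B|)/\varepsilon^2$, with $C$ a universal constant, such that for all $\varrho\in\cD(\A)$,
\[ (1-\varepsilon)\cN(\varrho)\leq\widetilde{\cN}(\varrho)\leq\cN(\varrho)+\varepsilon\frac{\Id}{|\B|}\quad\text{and}\quad\big\|\widetilde{\cN}(\varrho)-\cN(\varrho)\big\|_1\leq2\varepsilon. \]
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to $\cN$ with error $\varepsilon/6$, and divide the resulting map by $1+\varepsilon/6$. This gives a CP map $\cM$ with $(1-\varepsilon/3)\cN\preceq\cM\preceq\cN$. Taking traces shows that $\Delta=\Id-\cM^*(\Id)$ satisfies $0\leq\Delta\leq(\varepsilon/3)\Id$. Next apply Theorem \ref{th:main} to $\cR$ with error $1/2$. This gives a CP map $\widehat{\cR}\preceq\frac32\cR$ with $S=\widehat{\cR}^*(\Id)\geq\Id/2$. Define
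\[ Y=S^{-1/2}\Delta^{1/2}\quad\text{and}\quad\widetilde{\cN}(X)=\cM(X)+\widehat{\cR}(YXY^\dagger). \]
The Kraus rank of $\widetilde{\cN}$ is at most $r_K(\cM)+r_K(\widehat{\cR})$, which is of the required order, and $\widetilde{\cN}$ is TP because $Y^\dagger SY=\Delta$. Since $Y^\dagger Y\leq2\Delta\leq(2\varepsilon/3)\Id$, every state $\varrho$ satisfies $0\leq\widehat{\cR}(Y\varrho Y^\dagger)\leq\varepsilon\Id/|\B|$, which proves the operator inequalities. Finally, $\widetilde{\cN}(\varrho)-\cN(\varrho)$ is the difference of the positive operators $\widetilde{\cN}(\varrho)-(1-\varepsilon)\cN(\varrho)$ and $\varepsilon\cN(\varrho)$, each of trace $\varepsilon$.
\end{proof}

\subsection{Optimality of the Kraus rank}

Examples in \cite{LW} show that $\max(|\A|,|\B|)$ Kraus operators can be necessary when $\varepsilon<1/2$. For $|\A|=|\B|=d$, a standard purity computation shows that the factor $1/\varepsilon^2$ in Theorem \ref{th:main} is necessary too, until the trivial bound $d^2$ takes over.

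\begin{proposition} \label{prop:lower}
Let $|\A|=|\B|=d$ and $0<\varepsilon\leq1/2$. If a CP map $\widehat{\cR}$ satisfies $(1-\varepsilon)\cR\preceq\widehat{\cR}\preceq(1+\varepsilon)\cR$, then $r_K(\widehat{\cR})\geq\frac19\min(d^2,d/\varepsilon^2)$.
\end{proposition}

\begin{proof}
Let $K_1,\ldots,K_n$ be Kraus operators for $\widehat{\cR}$, let $x$ be a uniformly distributed unit vector in $\A$, and set $\sigma=\widehat{\cR}(\proj{x})$ and $t=\E\tr\sigma=\tr\widehat{\cR}(\Id)/d\geq1/2$. The assumption gives $\|\sigma-\Id/d\|_2^2\leq\varepsilon^2/d$, hence
\[ \E\tr\sigma^2\leq\frac{\varepsilon^2+2t-1}{d}\leq\frac{\varepsilon^2+t^2}{d}. \]
On the other hand, $\E|\bra{x}M\ket{x}|^2=(|\tr M|^2+\|M\|_2^2)/(d(d+1))$ for any $M\in\cL(\A)$. Summing over $M=K_i^\dagger K_j$ yields
\[ \E\tr\sigma^2=\frac{\sum_{i,j}|\tr K_i^\dagger K_j|^2+\|\widehat{\cR}(\Id)\|_2^2}{d(d+1)}\geq\frac{t^2d^2/n+t^2d}{d(d+1)}, \]
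where we kept only the terms $i=j$ and applied the Cauchy--Schwarz inequality twice. Together, the two estimates give $d/n+1\leq(1+4\varepsilon^2)(1+1/d)$. Thus $d/n\leq1/d+8\varepsilon^2\leq9\max(1/d,\varepsilon^2)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Both the proof in \cite{LW} and ours start from Schur's lemma on the symmetric subspace. There it describes one pair $(x,y)$ at a time, and the sub-exponential norms, Bernstein's inequality, nets, union bound and continuity estimates are needed to reach all pairs. Here the single number $\|PU^{\otimes k}Q\|_2$ controls all pairs together, so those steps disappear. The estimate is also homogeneous in $u$ and $v$. Very small matrix elements of the output therefore need no special care, which is why neither an additive term nor a mixedness assumption appears.

Two questions are not settled by our argument. The first is whether one can have exact trace preservation together with the purely multiplicative error of Equation \eqref{eq:main}, with order $(|\A|+|\B|)/\varepsilon^2$ Kraus operators. Theorem \ref{th:main} and Corollary \ref{cor:TP} each give one of the two. The second is derandomization, already raised in \cite{LW}. The Haar measure enters only through Equation \eqref{eq:Schur}, so each rotation may be chosen from any exact unitary $k$-design. But $k=|\A|+|\B|$ is large, and this does not provide an efficient deterministic construction.

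\begin{thebibliography}{99}

\bibitem{AP} J.~M.~Altschuler and P.~A.~Parrilo. Kernel approximation on algebraic varieties. arXiv:2106.02755 (2021).

\bibitem{Aubrun} G.~Aubrun. On almost randomizing channels with a short Kraus decomposition. \emph{Commun. Math. Phys.} 288, 1103--1116 (2009). arXiv:0805.2900.

\bibitem{Barvinok} A.~Barvinok. Estimating maximum by moments for functions on orbits. arXiv:math/0201020 (2002).

\bibitem{Choi} M.-D.~Choi. Completely positive linear maps on complex matrices. \emph{Linear Algebra Appl.} 10, 285--290 (1975).

\bibitem{Harrow} A.~W.~Harrow. The church of the symmetric subspace. arXiv:1308.6595 (2013).

\bibitem{HLSW} P.~Hayden, D.~Leung, P.~W.~Shor and A.~Winter. Randomizing quantum states: constructions and applications. \emph{Commun. Math. Phys.} 250, 371--391 (2004).

\bibitem{KK} M.~Kotowski and M.~Kotowski. Randomized simulation of quantum channels using small ancilla. arXiv:2606.08784 (2026).

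\bibitem{LW} C.~Lancien and A.~Winter. Approximating quantum channels by completely positive maps with small Kraus rank. \emph{Quantum} 8, 1320 (2024). arXiv:1711.00697.

\bibitem{Talagrand} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108, 363--369 (1990).

\bibitem{ZK} Y.~Zhang and J.~Kileel. Norming sets for tensor and polynomial sketching. arXiv:2506.05174 (2025).

\end{thebibliography}

\end{document}
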